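# Polynomial-Time Structure Learning for Sparse Directed Graphs with Cycles and Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse acyclic causal models can be learned in polynomial time from their conditional independencies. With feedback or latent variables, a linear Gaussian distribution carries more structural information than its independencies. The general methods known to extract all of it require the global optimum of a score over exponentially many graphs. We show that this search is unnecessary. For any fixed $k$ and $\ell$, we give a polynomial-time algorithm that learns every linear Gaussian directed graph with in-degree at most $k$ and at most $\ell$ latent variables from its observed covariance matrix. For almost all parameter values, the output generates that matrix and is quasi equivalent to the ground truth, which is the most that observational data can identify. Cycles, out-degrees and the positions of the latent variables are unrestricted. The algorithm rests on a decomposition of the structural equations whose depth is at most $k+1$, however the cycles interlock. It follows that these models are locally defined by constraints on boundedly many variables. Finally, for $p$ variables and random parameters, $O(p)$ bits of each covariance, or $2^{O(p)}$ samples, suffice. We show that $\Omega(p)$ bits and $2^{\Omega(p)}$ samples can be necessary even for well-conditioned models.

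## 1. Introduction

A basic fact of causal discovery is that sparsity makes the problem tractable. If a distribution is faithful to a directed acyclic graph (DAG) of bounded degree, the PC algorithm recovers everything identifiable about the graph from polynomially many conditional independence (CI) tests, each on a bounded number of variables (Spirtes et al., 2000).

Systems in biology, economics and engineering often contain feedback, and often some of their variables are not measured. In either case CI relations no longer exhaust the information in a linear Gaussian distribution. Ghassami et al. (2020) showed that the appropriate target for a possibly cyclic directed graph (DG) is *quasi equivalence*. They proved that, under a faithfulness and a minimality assumption, the global optimizer of an $\ell_0$-penalized likelihood reaches this target. Khorasani et al. (2026) extended the result to a bounded number of latent confounders. In both works the optimization is heuristic. There are exponentially many sparse graphs, and fitting even one cyclic graph is a nonconvex problem that couples all the equations of a strongly connected component.

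This leaves open whether the guarantee of the PC algorithm has a counterpart beyond DAGs: can the extent of identifiability be reached in polynomial time? We show that it can. Our contributions are the following.

- We show that the structural equations of any DG with in-degree at most $k$ can be resolved in $k+1$ rounds. Each round splits the unknown equations into separate blocks, which can be found without knowing the graph, and guesses one equation per block. Latent variables cost only a bounded number of further guesses (Section 3).
- We give a polynomial-time algorithm that learns any DG with in-degree at most $k$ and at most $\ell$ latent variables up to quasi equivalence. It assumes only generalized faithfulness (Section 4, Theorem 2).
- We show that near a generic point, each of these models is defined by constraints whose degree and number of variables depend only on $k$ and $\ell$ (Section 4, Theorem 3).
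- We bound the accuracy that the problem requires from above and from below. Both bounds are exponential in the number of variables (Section 5).

The results are theoretical. The exponent of the running time grows quickly with $k$ and $\ell$, and we do not claim that the algorithm is practical.

### 1.1. Related Work

CI-based methods exist for cyclic graphs (Richardson, 1996), and they run in polynomial time for sparse acyclic models with latent variables (Claassen et al., 2013). They identify only the Markov equivalence class. Rank-based methods go beyond CI relations, but they assume acyclicity and conditions such as the presence of pure children (Silva et al., 2006; Huang et al., 2022). Non-Gaussian noise gives access to independent component analysis and leads to a different theory (Lacerda et al., 2008; Dai et al., 2026). Abrahamsen and Rigollet (2018) recover a sparse matrix $Q$ from $QQ^\top$ efficiently when its support is random. Our supports are arbitrary.

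The closest works are the score-based approaches of Ghassami et al. (2020), Améndola et al. (2020) and Khorasani et al. (2026). Johnson and Semnani (2025) propose a smaller search space for such methods. None of them provides an efficient search that provably succeeds. Like Ng et al. (2024), we select among fitting graphs by model dimension. This lets us drop the minimality assumption, which Khorasani et al. (2026) show can fail.

Several of our ingredients have precedents. Proposition 3(a) is in essence the transitivity behind McCormick's (1983) decomposition of sparse matrices and Fujishige's (1980) principal structure; see Murota (2000). The use of known residuals as instruments goes back at least to Hausman and Taylor (1983) and underlies the half-trek criterion (Foygel et al., 2012). Neighborhoods in a marginal dependence graph were used for DAGs by Textor et al. (2015). Our handling of real-valued guesses is a form of Collins's (1975) projection step. The example in Section 5 was suggested by the boundary modes of Kane and Lubensky (2014). To our knowledge, the bounded-depth decomposition of an unknown graph, the elimination of latent variables, and their consequences are new.

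## 2. Distribution Sets and Quasi Equivalence

Let $G$ be a DG without self-loops on $[p]=O\cup Z$. The variables in $O$ are observed, and the $\ell=|Z|$ variables in $Z$ are latent. Latent variables may have parents and may lie on cycles. The model is
$$X=B^\top X+N,\qquad N\sim\mathcal N(0,\Omega),$$
where $B_{ij}=0$ unless $i\to j\in E(G)$, the matrix $I-B$ is invertible, and $\Omega$ is diagonal and positive. Put $Q=(I-B)\Omega^{-1/2}$. The covariance matrix $\Sigma$ of $X$ satisfies
$$\Sigma^{-1}=QQ^\top,\qquad\text{equivalently}\qquad Q^\top\Sigma Q=I. \tag{1}$$
Write $\mathbb R^F$ for the vectors supported on $F$. The $j$-th column $q_j$ of $Q$ lies in $\mathbb R^{F_j}$, where $F_j=\mathit{Pa}(j)\cup\{j\}$ is the *family* of $j$. We call the entries $Q_{ij}$ with $i\in F_j$ *free*. Every invertible matrix with such columns and a positive diagonal arises from some $(B,\Omega)$. We write $\Sigma_O$ for the $O\times O$ block of $\Sigma$.

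**Definition 1 (Distribution Set).** $\mathcal M(G)$ is the set of matrices $\Sigma_O$ generated by $G$. A *hard constraint* of $G$ is a polynomial with rational coefficients that vanishes on $\mathcal M(G)$. The set of hard constraints is $H(G)$.

**Definition 2 (Generalized Faithfulness).** A matrix $\Sigma_O\in\mathcal M(G)$ is *g-faithful* to $G$ if every polynomial with rational coefficients that vanishes at $\Sigma_O$ belongs to $H(G)$.

There are only countably many such polynomials, so g-faithfulness holds for almost all $(B,\Omega)$.

**Definition 3 (Quasi Equivalence).** $G_1\cong G_2$ if $\mathcal M(G_1)$, $\mathcal M(G_2)$ and $\mathcal M(G_1)\cap\mathcal M(G_2)$ all have the same dimension.

These are precise forms of notions due to Ghassami et al. (2020). Definition 3 follows Khorasani et al. (2026).

**Proposition 1.**

*(a) If $\Sigma_O$ is g-faithful to $G$, then it is generated by a matrix $Q$ whose free entries are algebraically independent over $\mathbb Q$.*

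*(b) $G_1\cong G_2$ if and only if some matrix is g-faithful to both.*

By (b), the most one can ask of a learning algorithm is a graph to which the input is g-faithful. All proofs are in the Supplementary Materials.

**Assumption 1.** The ground truth $G^*$ has $\ell$ latent vertices, every vertex has at most $k$ parents, and $\Sigma_O$ is g-faithful to $G^*$.

Here $k\ge1$ and $\ell\ge0$ are known. An upper bound on the number of latent variables suffices, since isolated latent vertices do not change $\mathcal M(G^*)$. In Sections 3 and 4, $F_1,\dots,F_p$ are the families of $G^*$. For the analysis we fix a matrix $Q$ as in Proposition 1(a), together with the corresponding $\Sigma$.

## 3. Decomposing the Structural Equations

### 3.1. Equations as Orthonormal Vectors

By (1), the structural equations form a sparse orthonormal basis for the inner product $x^\top\Sigma x'$. Only $\Sigma_O$ is known, so we store the missing information in $\ell$ extra coordinates. On $P=\mathbb R^p\oplus\mathbb R^Z$ define the symmetric form
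$$\langle(x,\lambda),(x',\lambda')\rangle=x_O^\top\Sigma_Ox'_O+x_Z^\top\lambda'+\lambda^\top x'_Z, \tag{2}$$
and put $P_F=\mathbb R^F\oplus\mathbb R^Z$. Orthogonality in $P$ refers to (2), and $u$ is a *unit vector* if $\langle u,u\rangle=1$. The form is indefinite when $\ell>0$. When $\ell=0$, it is the covariance of $x^\top X$ and $x'^\top X$.

The linear map $\iota(x)=(x,\ \Sigma_{ZO}x_O+\tfrac12\Sigma_{ZZ}x_Z)$ satisfies $\langle\iota x,\iota x'\rangle=x^\top\Sigma x'$. Hence the vectors
$$v_j=\iota(q_j)\in P_{F_j},\qquad j\in[p],$$
are orthonormal. Conversely, any $p$ orthonormal vectors give a model.

**Proposition 2.** *If $u_i=(x_i,\lambda_i)$, $i\in[p]$, are orthonormal, then $U=[x_1\cdots x_p]$ is invertible and $\Sigma_O=((UU^\top)^{-1})_O$.*

### 3.2. Ancestors Relative to Known Equations

Let $C\subseteq[p]$ index the equations that are still unknown.

**Definition 4 (Relative Ancestors).** For $F\subseteq[p]$, let
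$$W_C=\operatorname{span}\{v_j:j\in C\},\qquad L_F^C=W_C\cap P_F.$$
Let $Y_F^C$ be the set of $j\in C$ such that some vector of $L_F^C$ has a nonzero coefficient on $v_j$. The *height* of $C$ is
$$\operatorname{ht}(C)=\max_{j\in C}\dim L^C_{F_j},\qquad \operatorname{ht}(\emptyset)=0.$$

Thus $L_F^C$ represents the combinations of the variables in $F$ that are uncorrelated with the noises of all known equations. If $C\neq\emptyset$, then $1\le\operatorname{ht}(C)\le k+1$.

For $C=[p]$, the set $Y_F^C$ consists of the ancestors of $F$. Ancestry is transitive, and two sets are independent exactly when they have no common ancestor. Both facts survive for every $C$.

**Proposition 3.** *For all $C,F,F'\subseteq[p]$:*

*(a) If $j\in Y_F^C$, then $Y_{F_j}^C\subseteq Y_F^C$.*

*(b) $L_F^C\perp L_{F'}^C$ if and only if $Y_F^C\cap Y_{F'}^C=\emptyset$.*

### 3.3. Splitting

The algorithm does not know the families, so it keeps a subspace for every candidate family.

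**Definition 5 (State).** A *state* is a list $\mathcal L=(L_F)_{F\in\mathcal A}$ of subspaces $L_F\subseteq P_F$, where $\mathcal A$ is a collection of sets of size at most $k+1$. It is *exact for $C$* if $L_F=L_F^C$ for all $F\in\mathcal A$, and $F_j\in\mathcal A$ for all $j\in C$.

We use two operations, both defined for arbitrary states.

- **Reduction.** For $u\in P$, let $\mathcal L/u=(L_F\cap u^\perp)_{F\in\mathcal A}$. If $\mathcal L$ is exact for $C$ and $s\in C$, then $\mathcal L/v_s$ is exact for $C\setminus\{s\}$.
- **Split.** Let $\operatorname{nb}(F)=\{F'\in\mathcal A:L_{F'}\not\perp L_F\}$. Partition $\mathcal A$ into classes $\mathcal A_1,\dots,\mathcal A_m$ of sets with the same $\operatorname{nb}(F)$. Order the classes by nondecreasing $|\operatorname{nb}(F)|$, with a fixed rule for ties. The $a$-th *block* is the state
$$\mathcal L_a=\Big(L_F\cap\Big(\sum_{b<a}\ \sum_{F'\in\mathcal A_b}L_{F'}\Big)^{\!\perp}\ \Big)_{F\in\mathcal A_a}. \tag{3}$$

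**Theorem 1.** *Let $\mathcal L$ be exact for $C$, with blocks $\mathcal L_1,\dots,\mathcal L_m$. Then $C$ has a partition into possibly empty sets $C_1,\dots,C_m$ such that:*

*(a) $\mathcal L_a$ is exact for $C_a$.*

*(b) Every nonempty $C_a$ contains an $s$ with $\operatorname{ht}(C_a\setminus\{s\})<\operatorname{ht}(C)$.*

Hence $k+1$ rounds of splitting and guessing one equation per block resolve all the equations. This bound does not depend on the number of cycles or on how they overlap.

**Example 1.** Let $G^*$ be the cycle $1\to2\to\cdots\to p\to1$, with $k=1$ and $\ell=0$. Every vertex is an ancestor of every other, so the first split separates no equations, and the height is 2. Guess $v_1$, so that $C=\{2,\dots,p\}$. For $a<b$, the space $L^C_{\{a,b\}}$ is the line given by regressing $X_b$ on $X_a$ with instrument $N_1$, and $Y^C_{\{a,b\}}=\{a+1,\dots,b\}$. The height is now 1. The next split replaces each line with $b>a+1$ by zero. The surviving lines are the remaining structural equations.

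### 3.4. Latent Variables

When $\ell=0$, the state $(P_F)_{|F|\le k+1}$ is exact for $[p]$. When $\ell>0$, it contains spurious vectors outside the image of $\iota$. A bounded number of guesses removes all of them at once.

**Proposition 4.** *There are sets $S\subseteq[p]$ and $Z_0\subseteq Z$, with $|S|\le\ell(k+2\ell+1)$, such that the state*
$$L_F=P_F\cap\{v_s:s\in S\}^\perp,\qquad F\subseteq[p]\setminus Z_0,\quad |F|\le k+1,$$
*is exact for $[p]\setminus S$.*

## 4. Learning Directed Graphs in Polynomial Time

### 4.1. Structure Search

A *pattern* of length $r$ is a list $\mathcal F=(F'_1,\dots,F'_r)$ of subsets of $[p]$. A matrix $U$ has pattern $\mathcal F$ if its $i$-th column lies in $\mathbb R^{F'_i}$. Let $V(\mathcal F)$ be the Zariski closure of the set of matrices $UU^\top$. If some such $U$ is invertible, let $V_O(\mathcal F)$ be the Zariski closure of the set of matrices $((UU^\top)^{-1})_O$. For the true pattern $\mathcal F^*=(F_1,\dots,F_p)$, the variety $V_O(\mathcal F^*)$ is the Zariski closure of $\mathcal M(G^*)$.

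We first describe an idealized search whose guesses range over real vectors. Ties are broken lexicographically.

**Search$(\mathcal L,t)$**

1. If $t=0$, return the empty pattern. Otherwise split $\mathcal L$ into blocks $\mathcal L_1,\dots,\mathcal L_m$.
2. For each block $\mathcal L_a$, form a set of *options*. The empty pattern is one option. For each $F\in\mathcal A_a$ and each unit vector $u$ in the subspace of $\mathcal L_a$ indexed by $F$, another option is $F$ followed by Search$(\mathcal L_a/u,\,t-1)$.
3. In each block, among the longest options, choose one that minimizes $\dim V$.
4. Return the concatenation of the chosen options.

**Learn$(\Sigma_O)$**

1. Range over all $Z_0\subseteq Z$, all $r\le\ell(k+2\ell+1)$, all sets $F'_1,\dots,F'_r$ of size at most $k+1$, and all orthonormal $u_i\in P_{F'_i}$.
2. For each choice, let $\mathcal L$ consist of the spaces $P_F\cap\{u_1,\dots,u_r\}^\perp$ with $F\subseteq[p]\setminus Z_0$ and $|F|\le k+1$. Record $(F'_1,\dots,F'_r)$ followed by Search$(\mathcal L,k+1)$.
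3. Among the recorded patterns of length $p$, return one that minimizes $\dim V_O$. If there is none, report failure.

**Proposition 5.**

*(a) For any input $\Sigma_O$, if Learn returns $\hat{\mathcal F}$, then $\Sigma_O=((UU^\top)^{-1})_O$ for some invertible $U$ with pattern $\hat{\mathcal F}$.*

*(b) Under Assumption 1, Learn returns a pattern with $V_O(\hat{\mathcal F})=V_O(\mathcal F^*)$.*

### 4.2. Sign Tables

Only boundedly many real numbers are guessed along any branch of the recursion. Moreover, each subspace in (3) is determined by boundedly many others. As a result, only polynomially many guesses behave differently.

**Definition 6 (Sign Table).** A *$(w,h)$-test* of a real tuple $\xi$ is a polynomial in at most $w$ of its coordinates, with degree at most $h$ and integer coefficients of absolute value at most $h$. The *$(w,h)$-table* of $\xi$ lists the sign ($-$, $0$ or $+$) of every such test at $\xi$.

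Tests play the role that low-order partial correlations play in the PC algorithm. In the running times below, implied constants depend on $k$ and $\ell$, and $0<\delta<1/2$.

**Proposition 6.** *There are $w$, $h$ and $c$, depending only on $k$ and $\ell$, with $w,c\le2^{O((\ell+1)(k+\ell)^2)}$, such that the output of Learn depends only on the $(w,h)$-table of $\Sigma_O$. It can be computed from that table in time $O(p^c\log(1/\delta))$ with error probability at most $\delta$.*

From now on $w$, $h$ and $c$ are these constants. The table has $O(p^{2w})$ entries, and each takes $O(1)$ arithmetic operations to evaluate. The rest of the computation is discrete. Randomness is used only to compute dimensions. We can now state the main result.

**Theorem 2.** *Fix $k$ and $\ell$. Under Assumption 1, an algorithm that reads only the $(w,h)$-table of $\Sigma_O$ and runs in time $O(p^c\log(1/\delta))$ returns, with probability at least $1-\delta$, a DG $\hat G$ with $\ell$ latent vertices and in-degree at most $k$ such that*
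$$\Sigma_O\in\mathcal M(\hat G),\qquad H(\hat G)=H(G^*),\qquad \hat G\cong G^*.$$

**Remark 1.** Only a finite part of g-faithfulness is needed for $\hat G\cong G^*$. Suppose that $\Sigma_O\in\mathcal M(G^*)$ and that every $(w,h)$-test vanishing at $\Sigma_O$ lies in $H(G^*)$. Then $\Sigma_O$ has the same table as the g-faithful matrices near it, and so it yields the same output. This condition fails only on a proper algebraic subset of the parameters.

A fully observed DG without 2-cycles has $\dim\mathcal M(G)=p+|E(G)|$ (Améndola et al., 2020). For such graphs we solve the population version of the $\ell_0$ problem of Ghassami et al. (2020) exactly.

**Corollary 1.** *Suppose in addition that $\ell=0$ and $\dim\mathcal M(G^*)=p+|E(G^*)|$. Then the conclusion of Theorem 2 holds for a deterministic algorithm with running time $O(p^c)$. Its output has the fewest edges among all DGs that generate $\Sigma$.*

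### 4.3. Constraints of Bounded Order

A DAG with in-degree at most $k$ is defined by CI constraints on at most $k+2$ variables each. Cycles and latent variables produce further constraints, which may involve every observed variable. Locally, these all follow from constraints of bounded order.

**Theorem 3.** *Under Assumption 1, $\Sigma_O$ has a neighborhood in which $\mathcal M(G^*)$ is exactly the common zero set of the $(w,h)$-tests in $H(G^*)$. Each of these has degree at most $h$ and involves at most $2w$ observed variables.*

## 5. Learning from Samples

Given $n$ samples, evaluate each test at the sample covariance matrix, and declare it zero if its absolute value is below $n^{-1/4}$. The errors are $O_P(n^{-1/2})$, so the table is correct with probability tending to one. With $\delta=1/n$, Theorem 2 therefore gives a consistent estimator of the structure up to quasi equivalence. For random parameters we can quantify the accuracy needed.

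**Theorem 4.** *Let $G^*$ have in-degree at most $k$ and $\ell$ latent vertices. Let its edge weights and noise variances be independent, with values in $[-\rho,\rho]$ and densities at most $\rho$. There is a constant $c'=c'(k,\ell,\rho)$ such that, with probability at least $1-\delta$, thresholding recovers the table of $\Sigma_O$ from any approximation with entrywise error at most $(2^{-p}\delta)^{c'}$. Hence $O(p+\log(1/\delta))$ bits per entry suffice, and so do $(2^p/\delta)^{O(1)}$ samples.*

In particular, given covariances to this accuracy, the whole algorithm runs in polynomial time on a Turing machine.

The exponential sample size reflects a real obstacle. For $p\ge4$, let $G_p$ be the fully observed graph
$$1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows(p-1)\leftarrow p,$$
and let $G_p^-$ be $G_p$ without the edge $2\to1$. Both have in-degree at most 2. Consider the parameters of $G_p$ that satisfy
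$$Q_{jj}\in[1,2],\qquad Q_{i,i+1},\,Q_{p,p-1}\in[\eta,2\eta],\qquad Q_{i+1,i}\in[\eta^2,2\eta^2] \tag{4}$$
for all $j\le p$ and $i\le p-2$.

**Theorem 5.** *We have $\dim\mathcal M(G_p^-)<\dim\mathcal M(G_p)$. There is an absolute constant $\eta>0$ such that for every $\Sigma$ generated as in (4), some $\Sigma'$ g-faithful to $G_p^-$ satisfies $\|\Sigma-\Sigma'\|_F=O(2^{-p})$. The eigenvalues of both matrices and the absolute edge weights of both models lie between positive absolute constants. Any estimator that is correct up to quasi equivalence with probability $2/3$ under both $(G_p,\Sigma)$ and $(G_p^-,\Sigma')$ needs $\Omega(4^p)$ samples.*

Thus feedback can make an edge of constant strength exponentially hard to detect throughout a parameter box whose side lengths do not shrink with $p$.

## 6. Conclusion

We showed that linear Gaussian DGs with bounded in-degree and boundedly many latent variables can be learned from their covariance matrix in polynomial time, to the full extent of identifiability. The reason is that ancestry remains transitive when some equations are known, so a single guess makes progress on a whole block.

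Several questions remain open. Our algorithm returns one quasi equivalent graph and does not describe all of them. We do not know whether its exponent can be made polynomial in $k$ and $\ell$, or whether the bound on $\ell$ can be removed. The lower bound uses 2-cycles, so polynomially many samples may still suffice for typical parameters of graphs without them.

---

# Supplementary Materials

Zariski closures are taken over $\mathbb C$. We use two standard facts throughout. The closure of the image of a rational map with rational coefficients is irreducible and defined over $\mathbb Q$, and its dimension is the generic rank of the Jacobian. A proper subvariety of an irreducible variety has smaller dimension.

## A. Proof of Proposition 1

**Lemma 1.** *Let $\psi$ be a rational map with rational coefficients, defined on an open set $D\subseteq\mathbb R^m$, and let $V$ be the Zariski closure of $\psi(D)$. Suppose that $y\in\psi(D)$ and that every rational polynomial vanishing at $y$ vanishes on $V$. Then:*

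*(a) $y=\psi(x)$ for some $x\in D$ with algebraically independent coordinates.*

*(b) Near $y$, the set $\psi(D)$ coincides with the real points of $V$ and is a manifold of dimension $\dim V$.*

*Proof.* Let $d=\dim V$. By hypothesis, $\mathbb Q(y)$ has transcendence degree $d$, and $y$ lies in no proper subvariety of $V$ defined over $\mathbb Q$. The singular locus of $V$ is such a subvariety. By the algebraic Sard theorem, so is the closure of the image of the set where the Jacobian has rank below $d$. Hence the real points of $V$ form a $d$-manifold near $y$, and $\psi$ is a submersion into it at each point of $\psi^{-1}(y)$. This gives (b).

By the implicit function theorem, $\psi^{-1}(y)$ is locally a graph over some $m-d$ of the coordinates. Choose these to be algebraically independent over the countable field $\mathbb Q(y)$. The resulting point $x$ has $\mathbb Q(x)\supseteq\mathbb Q(y)$, so $\mathbb Q(x)$ has transcendence degree $m$. This gives (a). ∎

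Proposition 1(a) is Lemma 1(a) for the map $Q\mapsto((QQ^\top)^{-1})_O$.

For (b), suppose that $\Sigma_O$ is g-faithful to both graphs. Then $H(G_1)=H(G_2)$, so their distribution sets have the same Zariski closure. By Lemma 1(b), the two sets coincide near $\Sigma_O$ and have full dimension there. Thus $G_1\cong G_2$.

Conversely, let $G_1\cong G_2$, with common dimension $d$. The semialgebraic set $\mathcal M(G_1)\cap\mathcal M(G_2)$ contains a $d$-manifold. By irreducibility, a rational polynomial outside $H(G_i)$ vanishes only on a lower-dimensional subset of it. Countably many such subsets cannot cover the manifold, so some point is g-faithful to both graphs. ∎

## B. Proof of Proposition 2

For $\alpha\in\mathbb R^p$, the vector $u=\sum_i\alpha_iu_i$ has first component $x=U\alpha$ and satisfies $\langle u,u\rangle=\|\alpha\|^2$. If $x_Z=0$, then (2) gives
$$x_O^\top\Sigma_Ox_O=\|\alpha\|^2.$$
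In particular $U\alpha=0$ implies $\alpha=0$, so $U$ is invertible. Therefore every $x\in\mathbb R^O$ satisfies $x_O^\top\Sigma_Ox_O=\|U^{-1}x\|^2=x^\top(UU^\top)^{-1}x$. ∎

## C. Proof of Proposition 3

Let $K\subset\mathbb R$ be the field generated by the free entries of $Q$. They are algebraically independent, so $K$ is a field of rational functions in them.

Let $M_F$ be the submatrix of $Q$ with rows $[p]\setminus F$ and columns $C$. A vector $\sum_{j\in C}\alpha_jv_j$ lies in $P_F$ exactly when $M_F\alpha=0$. So $Y_F^C$ is the union of the supports of the vectors in $\ker M_F$. This kernel has a basis with entries in $K$.

**(a)** Put $Y=Y_F^C$. Choose $\alpha\in\ker M_F$ with entries in $K$ and $\alpha_j\ne0$. For $i\in F_j\setminus F$, differentiate $M_F\alpha=0$ with respect to $Q_{ij}$:
$$\alpha_je_i+M_F\frac{\partial\alpha}{\partial Q_{ij}}=0.$$
The derivative of $\alpha$ is supported on $Y$, because $\alpha$ is. Hence $e_i\in M_F(\mathbb R^Y)$ for every $i\in F_j\setminus F$.

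Now let $\beta\in\ker M_{F_j}$. Then $M_F\beta$ is supported on $F_j\setminus F$, so $M_F\beta=M_F\beta'$ for some $\beta'\in\mathbb R^Y$. Thus $\beta-\beta'\in\ker M_F\subseteq\mathbb R^Y$, and so $\beta\in\mathbb R^Y$.

**(b)** Since the $v_j$ are orthonormal, $L_F^C\perp L_{F'}^C$ means that $\ker M_F$ and $\ker M_{F'}$ are orthogonal for the standard inner product. This holds if their supports are disjoint.

Conversely, suppose that the kernels are orthogonal and that $j\in Y_F^C\cap Y_{F'}^C$. Choose $\alpha\in\ker M_F$ and $\beta\in\ker M_{F'}$ over $K$ with $\alpha_j\beta_j\neq0$. Let $\tau$ be the automorphism of $K$ that doubles the free entries of column $j$ and fixes the others. Let $D$ be the diagonal matrix with 2 in position $j$ and 1 elsewhere.

Then $\tau(M_F)=M_FD$, so $D\tau(\alpha)\in\ker M_F$. Likewise $D\tau(\beta)\in\ker M_{F'}$. Orthogonality gives
$$\tau(\alpha)^\top D^2\tau(\beta)=0\qquad\text{and}\qquad\tau(\alpha)^\top\tau(\beta)=\tau(\alpha^\top\beta)=0.$$
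Subtracting yields $3\tau(\alpha_j\beta_j)=0$, a contradiction. ∎

## D. Proof of Theorem 1

Write $Y_F=Y_F^C$. For $j\in C$ we have $v_j\in L_{F_j}$, so $j\in Y_{F_j}$. By Proposition 3(b),
$$\operatorname{nb}(F)=\{F'\in\mathcal A:Y_{F'}\cap Y_F\neq\emptyset\}.$$
Define $C_a=\{j\in C:F_j\in\mathcal A_a\}$ and $D_a=C_1\cup\dots\cup C_a$, with $D_0=\emptyset$.

**(a)** Let $F\in\mathcal A_a$ and $j\in Y_F$. By Proposition 3(a), $Y_{F_j}\subseteq Y_F$, so $\operatorname{nb}(F_j)\subseteq\operatorname{nb}(F)$. If equality holds, then $F_j\in\mathcal A_a$. Otherwise $F_j$ lies in an earlier class. Hence $Y_F\subseteq D_a$, that is, $L_F\subseteq W_{D_a}$. Together with $v_j\in L_{F_j}$, this gives
$$\sum_{b\le a}\ \sum_{F'\in\mathcal A_b}L_{F'}=W_{D_a}\qquad\text{for every }a.$$
The subspace that (3) assigns to $F\in\mathcal A_a$ is therefore
$$L_F\cap W_{D_{a-1}}^\perp=P_F\cap W_{D_a}\cap W_{D_{a-1}}^\perp=P_F\cap W_{C_a}=L_F^{C_a}.$$

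**(b)** Fix $j_0\in C_a$, and choose $r\in Y_{F_{j_0}}$ with $|Y_{F_r}|$ as small as possible. If $i\in Y_{F_r}$, then Proposition 3(a) gives $i\in Y_{F_{j_0}}$ and $Y_{F_i}\subseteq Y_{F_r}$. By minimality, $Y_{F_i}=Y_{F_r}$, and in particular $r\in Y_{F_i}$.

Let $j\in C_a$. Since $F_r\in\operatorname{nb}(F_{j_0})=\operatorname{nb}(F_j)$, there is an $i\in Y_{F_r}\cap Y_{F_j}$. Then $r\in Y_{F_i}\subseteq Y_{F_j}$. So
$$r\in Y_{F_j}\qquad\text{for every }j\in C_a.$$

Take $s=r$ if $r\in C_a$, and take any $s\in C_a$ otherwise. In both cases $r\notin C':=C_a\setminus\{s\}$. For $j\in C'$, the space $L_{F_j}^{C'}$ is contained in $L_{F_j}^C$. The latter contains a vector with a nonzero coefficient on $v_r$, and the former does not. The inclusion is thus strict for every $j\in C'$, so $\operatorname{ht}(C')<\operatorname{ht}(C)$. This also holds if $C'=\emptyset$, because $\operatorname{ht}(C)\ge1$. ∎

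## E. Proof of Proposition 4

Let $m=k+2\ell+1$. Let $Z_0$ be the set of $z\in Z$ such that row $z$ of $Q$ has fewer than $m$ free entries. For each $z\in Z_0$, put into $S$ the column indices of all the free entries of row $z$. For each $z\in Z\setminus Z_0$, put in $m$ of them. Then $|S|\le\ell m$, and $F_j\cap Z_0=\emptyset$ for $j\notin S$. So the families of the remaining equations occur in the state.

Fix $F\subseteq[p]\setminus Z_0$ with $|F|\le k+1$. Clearly $L_F^{[p]\setminus S}\subseteq L_F$. Conversely, let $u\in L_F$. Since $Q$ is invertible, we can write
$$u=\sum_{j=1}^p\alpha_jv_j+(0,b),\qquad Q\alpha\in\mathbb R^F,\quad b\in\mathbb R^Z.$$
We must show that $b=0$ and $\alpha_S=0$. By (2), the conditions $\langle u,v_s\rangle=0$ for $s\in S$ read
$$\alpha_S=-\sum_{z\in Z}b_zQ_{z,S}. \tag{5}$$

**Step 1: $b_z=0$ for $z\notin Z_0$.** The vector $\alpha$ lies in the kernel $T$ of the rows of $Q$ indexed by $O\setminus F$. These rows are independent, so $\dim T\le k+1+\ell$.

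Suppose $b_z\neq0$ for some $z\in Z\setminus Z_0$. By (5), $Q_{z,S}$ is a real linear combination of the restrictions to $S$ of a basis of $T$ and of the other $\ell-1$ latent rows. These are at most $m-1$ vectors. They can be taken over the field $K_z$ generated by the rows of $Q$ other than $z$. So the entries of $Q_{z,S}$ have transcendence degree at most $m-1$ over $K_z$. But at least $m$ of them are free, and hence algebraically independent over $K_z$. This is a contradiction.

**Step 2: $b=0$.** Let $y=\sum_{z\in Z_0}b_zQ_{z,\cdot}$. By the choice of $S$, this vector is supported on $S$. By Step 1 and (5), $\alpha_S=-y_S$. Since $F\cap Z_0=\emptyset$,
$$0=\sum_{z\in Z_0}b_z(Q\alpha)_z=y\cdot\alpha=-\|y\|^2.$$
Thus $y=0$, and so $\alpha_S=0$. The rows of $Q$ are independent, so $b=0$. ∎

## F. Proof of Proposition 5

**Lemma 2.** *For any input and any state, if Search$(\mathcal L,t)$ returns $(F'_1,\dots,F'_r)$, then there are orthonormal vectors $u_i\in L_{F'_i}$. The same holds for every option of a block, with vectors taken from the subspaces of that block.*

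*Proof.* Use induction on $t$. The vectors for an option are the guessed unit vector $u$ and the vectors supplied by induction for $\mathcal L_a/u$. The latter are orthogonal to $u$. Subspaces in different blocks are orthogonal by (3). ∎

By Lemma 2, every recorded pattern of length $p$ carries $p$ orthonormal vectors. By Proposition 2, it is the pattern of an invertible $U$ with $\Sigma_O=((UU^\top)^{-1})_O$. This proves (a).

For (b), let $\mathcal F_C=(F_j)_{j\in C}$ and $\Theta_C=\sum_{j\in C}q_jq_j^\top$. We need three observations.

1. The variety $V$ of a concatenation is the closure of the sum of the varieties of its parts. It does not depend on their order.
2. $V_O(\mathcal F)$ is determined by $V(\mathcal F)$, since it is the closure of the image of $V(\mathcal F)$ under $\Theta\mapsto(\Theta^{-1})_O$.
3. If $\Theta_C\in V(\mathcal F)$, then $V(\mathcal F_C)\subseteq V(\mathcal F)$. Indeed, by algebraic independence, a rational polynomial that vanishes at $\Theta_C$ vanishes on $V(\mathcal F_C)$. In the same way, $\Sigma_O\in V_O(\mathcal F)$ implies $V_O(\mathcal F^*)\subseteq V_O(\mathcal F)$.

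**Lemma 3.** *If $\mathcal L$ is exact for $C$ and $\operatorname{ht}(C)\le t$, then Search$(\mathcal L,t)$ returns a pattern of length $|C|$ whose variety is $V(\mathcal F_C)$.*

*Proof.* Use induction on $t$. If $t=0$, then $C=\emptyset$ and the claim holds. Let $t\ge1$, and take $C_1,\dots,C_m$ from Theorem 1. By observation 1, it suffices to show that the option chosen in block $a$ has length $|C_a|$ and variety $V(\mathcal F_{C_a})$.

Such an option exists. If $C_a=\emptyset$, it is the empty pattern. Otherwise take $s$ from Theorem 1(b), with $F=F_s$ and $u=v_s$. The state $\mathcal L_a/v_s$ is exact for $C_a\setminus\{s\}$, which has height at most $t-1$. The induction hypothesis and observation 1 show that this option has the required length and variety.

By Lemma 2, every option carries orthonormal vectors in $W_{C_a}$, so its length is at most $|C_a|$. If its length equals $|C_a|$, then these vectors $(x_i,\lambda_i)$ form an orthonormal basis of $W_{C_a}$. They are related to $(v_j)_{j\in C_a}$ by an orthogonal matrix, so $\sum_ix_ix_i^\top=\Theta_{C_a}$. By observation 3, the variety of the option contains $V(\mathcal F_{C_a})$. By irreducibility, a longest option of minimum dimension has exactly this variety. ∎

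Among the choices made by Learn is the one given by Proposition 4, with vectors $(v_s)_{s\in S}$ and sets $(F_s)_{s\in S}$. By Lemma 3 and observation 1, the pattern recorded for it has length $p$ and variety $V(\mathcal F^*)$. By observation 2, its observed variety is $V_O(\mathcal F^*)$.

Every recorded pattern $\mathcal F$ of length $p$ has $\Sigma_O\in V_O(\mathcal F)$, so $V_O(\mathcal F)\supseteq V_O(\mathcal F^*)$ by observation 3. By irreducibility, equality holds for a pattern of minimum dimension. ∎

## G. Proof of Proposition 6

We use the Tarski–Seidenberg theorem: every first-order formula over the ordered field $\mathbb R$ with integer coefficients is equivalent to a Boolean combination of sign conditions on integer polynomials in its free variables, and this combination can be computed (Basu et al., 2006). Call a function *definable* if its graph is given by such a formula.

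**Lemma 4.** *Fix $w$, $h$, $b$, and finite lists of formulas and definable functions. There is an $h'$ such that the following hold for tuples $\xi$ of any length $\nu\ge2$.*

*(a) The truth of a listed formula at any $w$ coordinates of $\xi$ can be read from the $(w,h')$-table of $\xi$.*

*(b) Suppose each coordinate of $\xi'$ is a specified listed function of at most $b$ specified coordinates of $\xi$. Then each entry of the $(w,h)$-table of $\xi'$ can be read from the $(bw,h')$-table of $\xi$.*

*(c) The set of $(w,h)$-tables of the tuples $(\xi,y)$, $y\in\mathbb R$, has $O(\nu^w)$ elements. It can be computed from the $(2w,h')$-table of $\xi$ in time $O(\nu^{O(w)})$.*

*Proof.* Part (a) is the Tarski–Seidenberg theorem. For (b), the sign of a test of $\xi'$ is described by one of finitely many formulas in at most $bw$ coordinates of $\xi$, so (a) applies.

For (c), view each test of $(\xi,y)$ as a polynomial in $y$ of degree at most $h$. The real roots of those tests that are not identically zero cut the line into points and open intervals, and the table is constant on each of these. So the tables that occur are exactly those at the following positions:

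- all sufficiently negative $y$;
- the $i$-th real root of a test $f$ that is not identically zero, where $i\le h$;
- all $y$ slightly larger than such a root.

There are $O(\nu^w)$ positions. Whether a position exists, and which sign a test $g$ has there, are first-order statements about the at most $2w$ coordinates of $\xi$ that occur in $f$ and $g$. Up to renaming coordinates, only finitely many formulas arise, independently of $\nu$. Apply (a). ∎

Let $d=k+\ell+1$, so that $\dim P_F\le d$ for every candidate $F$. Represent a subspace of $P_F$ by its reduced row echelon basis, padded with zeros to a $d\times d$ matrix. Represent a state by its index set $\mathcal A$ and the tuple $\xi$ that consists of these matrices and $\Sigma_O$. This tuple has length $O(p^{k+1})$. The form (2) on $P_F\times P_{F'}$ involves at most $d^2$ entries of $\Sigma_O$.

We show by induction on $t$ that Search$(\mathcal L,t)$ can be computed from $\mathcal A$ and the $(w_t,h_t)$-table of $\xi$, where
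$$w_t=(9d^6\,2^d)^t$$
and $h_t$ depends only on $t$, $k$ and $\ell$. The case $t=0$ is trivial. Let $t\ge1$.

**Splitting.** Whether $L_F\perp L_{F'}$ is a statement about at most $3d^2$ coordinates. So the ordered classes $\mathcal A_a$ can be computed by Lemma 4(a).

For $F\in\mathcal A_a$, start with $L_F$ and scan the sets $F'$ in earlier classes. Keep $F'$ whenever intersecting with $L_{F'}^\perp$ lowers the dimension of the current subspace, and stop if the dimension reaches zero. At most $d$ sets are kept, and they determine the subspace in (3). Each decision concerns at most $3d^3$ coordinates and is read from the table. Each entry of the new matrix is one of finitely many definable functions of at most $3d^3$ coordinates.

Let $\xi_a$ be the tuple of the block $\mathcal L_a$. Lemma 4(b) gives its table of width $2^d\cdot3d^3w_{t-1}$.

**Guessing.** For $F\in\mathcal A_a$, a vector $u\in P_F$ has at most $d$ coordinates. At most $d$ applications of Lemma 4(c) list all tables of width $3d^3w_{t-1}$ of the tuples $(\xi_a,u)$. By Lemma 4(a), we can retain exactly those in which $u$ is a unit vector of the subspace indexed by $F$.

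**Recursing.** Each coordinate of the tuple of $\mathcal L_a/u$ is a definable function of at most $3d^3$ coordinates of $(\xi_a,u)$. Lemma 4(b) gives its $(w_{t-1},h_{t-1})$-table. By induction, this determines Search$(\mathcal L_a/u,t-1)$. We therefore obtain exactly the set of options of the idealized search, and the choice among them depends only on the patterns. The bound $h_t$ is obtained from $h_{t-1}$ by following these applications of Lemma 4 backwards. This completes the induction.

**The outer loop.** Learn makes polynomially many discrete choices. It guesses at most $2\ell d$ vectors, which have at most $2\ell d^2$ coordinates in total. We list their tables by Lemma 4(c) and check orthonormality by Lemma 4(a). Each coordinate of the initial state is a definable function of $O((\ell+1)d^3)$ coordinates. So a table of $\Sigma_O$ of width
$$w=2^{2\ell d^2}\cdot O((\ell+1)d^3)\cdot w_{k+1}=2^{O((\ell+1)d^2)}$$
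suffices. Each call performs $O(p^{O(kw)})$ steps and recursive calls, and the recursion has depth $O(k)$. The total is $O(p^{O(k^2w)})$, apart from the computation of dimensions.

**Dimensions.** The numbers $\dim V(\mathcal F)$ and $\dim V_O(\mathcal F)$ are the generic Jacobian ranks of $U\mapsto UU^\top$ and $U\mapsto((UU^\top)^{-1})_O$. These maps have $O(p)$ variables. After clearing a power of $\det U$ in the second case, the Jacobian entries are polynomials of degree $O(p)$, so the minors have degree $O(p^2)$.

A nonzero polynomial of degree $D$ vanishes at a uniform point of $\{1,\dots,R\}^m$ with probability at most $D/R$ (Schwartz, 1980). Evaluating at random integers of size $O(p^2)$ therefore gives the generic rank with probability at least $1/2$. It never gives a larger rank. We take the maximum over $O(\log(p/\delta))$ trials, discarding those at which the map is undefined. A union bound shows that all dimensions are then correct with probability at least $1-\delta$. ∎

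## H. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Compute $\hat{\mathcal F}$ by Proposition 6. By Proposition 5(a), some invertible matrix has this pattern. Its determinant has a nonzero term, so bipartite matching can order the pattern as $(\hat F_1,\dots,\hat F_p)$ with $j\in\hat F_j$. Let $\hat G$ be the DG with these families. Its in-degree is at most $k$.

Apply Lemma 1 to the map $U\mapsto((UU^\top)^{-1})_O$ on the invertible matrices with pattern $\hat{\mathcal F}$, at the point $\Sigma_O$. Its hypotheses hold by Proposition 5 and Assumption 1. So $\Sigma_O$ is generated by a matrix $U$ whose free entries are algebraically independent, and in particular nonzero. Changing the signs of columns makes the diagonal positive. Hence $\Sigma_O\in\mathcal M(\hat G)$.

Since $V_O(\hat{\mathcal F})=V_O(\mathcal F^*)$, we have $H(\hat G)=H(G^*)$. Thus $\Sigma_O$ is g-faithful to $\hat G$, and $\hat G\cong G^*$ by Proposition 1(b). ∎

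**Corollary 1.** In Search and Learn, replace dimension by the *size* $\sum_i|F'_i|$ of a pattern. The computation in Section G is then deterministic, and Lemma 2 is unchanged. The induction of Lemma 3, with the same option $(F_s,v_s)$, now gives a pattern of length $|C|$ and size at most $\sum_{j\in C}|F_j|$.

So the output has length $p$ and size at most $p+|E(G^*)|$. As before, $V_O(\mathcal F^*)\subseteq V_O(\hat{\mathcal F})$. Dimension is at most size, so
$$\dim V_O(\hat{\mathcal F})\le p+|E(G^*)|=\dim V_O(\mathcal F^*).$$
The two varieties are therefore equal, and the proof of Theorem 2 applies.

Finally, if any DG $G$ generates $\Sigma$, then observation 3 gives
$$p+|E(G)|\ge\dim\mathcal M(G)\ge\dim\mathcal M(G^*)\ge p+|E(\hat G)|.\qquad∎$$

## I. Proof of Theorem 3

The tests in $H(G^*)$ vanish on $\mathcal M(G^*)$. Conversely, let $\Sigma'_O$ be a symmetric matrix at which they all vanish. By g-faithfulness, each of the finitely many other tests is nonzero at $\Sigma_O$. If $\Sigma'_O$ is close enough to $\Sigma_O$, the two matrices therefore have the same table.

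By Proposition 6, Learn returns the same pattern $\hat{\mathcal F}$ on both. Proposition 5(a) for $\Sigma'_O$ and Proposition 5(b) for $\Sigma_O$ give
$$\Sigma'_O\in V_O(\hat{\mathcal F})=V_O(\mathcal F^*).$$
By Lemma 1(b), the real points of this variety near $\Sigma_O$ lie in $\mathcal M(G^*)$. ∎

## J. Proof of Theorem 4

**Lemma 5.** *Let $x_1,\dots,x_m$ be independent with densities at most $\rho$. Let $g$ be a nonzero integer polynomial of degree at most $D\ge1$ in each variable. Then $\mathbb E|g(x)|^{-1/(2D)}\le(1+4\rho)^m$.*

*Proof.* Use induction on $m$. For $m=0$ we have $|g|\ge1$. For $m\ge1$, let $g_0(x_1,\dots,x_{m-1})$ be the leading coefficient of $g$ in $x_m$. It is a nonzero integer polynomial, so it is almost surely nonzero. Given $x_1,\dots,x_{m-1}$, write $g=g_0\prod_{i\le e}(x_m-r_i)$ with $e\le D$ and $r_i\in\mathbb C$. For every $r\in\mathbb C$,
$$\mathbb E|x_m-r|^{-1/2}\le1+\rho\int_{-1}^1|y|^{-1/2}\,dy=1+4\rho.$$
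By Hölder's inequality, the conditional expectation of $|g|^{-1/(2D)}$ is at most $(1+4\rho)|g_0|^{-1/(2D)}$. Apply the induction hypothesis to $g_0$. ∎

The model has $m\le(k+1)p$ parameters. Let $\Delta=\det(I-B)$. Since $\Sigma=(I-B)^{-\top}\Omega(I-B)^{-1}$, the entries of $\Delta^2\Sigma$ are integer polynomials of degree at most 2 in each parameter, and so is $\Delta^2$. For a test $f$, the function
$$g_f=\Delta^{2h}f(\Sigma_O)$$
is therefore an integer polynomial of degree at most $2h$ in each parameter.

Let $T=O(p^{2w})$ be the number of tests, and put
$$\tau=\Big(\frac{\delta}{(T+1)(1+4\rho)^{(k+1)p}}\Big)^{4h}.$$
Apply Lemma 5 with $D=2h$, Markov's inequality and a union bound. With probability at least $1-\delta$, we have $|\Delta|\ge\tau$, and $|g_f|\ge\tau$ for every $g_f$ that is not the zero polynomial.

By Hadamard's inequality, every minor of $I-B$ is at most $R=(1+k\rho^2)^{p/2}$ in absolute value. On the event above, each test is therefore either zero or at least $\tau R^{-2h}$ in absolute value. Also $|\Sigma_{ij}|\le p\rho R^2/\tau^2$ for all $i,j$.

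Let $J=2^p/\delta$. For a constant $c_1=c_1(k,\ell,\rho)$, the nonzero tests are thus at least $J^{-c_1}$ in absolute value, and the entries of $\Sigma$ are at most $J^{c_1}$. An entrywise error $\gamma\le1$ changes each test by $O(J^{c_1h}\gamma)$. For $\gamma=J^{-c'}$ with $c'$ large enough, this is less than $J^{-c_1}/2$. Thresholding at $J^{-c_1}/2$ then recovers the table.

Such an approximation has $O(\log J)$ bits per entry. Finally, an entry of the sample covariance matrix has variance at most $2J^{2c_1}/n$. By Chebyshev's inequality and a union bound, $n=J^{O(1)}$ samples give accuracy $\gamma$ with probability at least $1-\delta$. ∎

## K. Proof of Theorem 5

Let $m=p-1$ and $\Theta=QQ^\top$. Write $d_j=Q_{jj}$ and $e=Q_{pm}$. For $i<m$, write $a_i=Q_{i,i+1}$ and $b_i=Q_{i+1,i}$, and set $a_m=b_0=0$. Up to symmetry, the nonzero entries of the leading $m\times m$ block of $\Theta$ are
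$$\Theta_{ii}=b_{i-1}^2+d_i^2+a_i^2,\qquad\Theta_{i,i+1}=d_ib_i+a_id_{i+1},\qquad\Theta_{i-1,i+1}=a_{i-1}b_i. \tag{6}$$
The remaining ones are $\Theta_{pp}=e^2+d_p^2$, $\Theta_{pm}=ed_m$ and $\Theta_{p,m-1}=ea_{m-1}$.

**Step 1: Dimensions.** Suppose all free entries are positive. Vertex $p$ has no parents, so $d_p^2=1/\Sigma_{pp}$. Row $p$ of $\Theta$ then determines $e$ and the column $q_m$. For $i=m-1,\dots,1$ in turn, row $i+1$ of $\Theta-\sum_{j>i}q_jq_j^\top$ equals $b_iq_i^\top$, and this determines $q_i$. The parametrization is thus injective on an open set, so
$$\dim\mathcal M(G_p)=p+|E(G_p)|>p+|E(G_p^-)|\ge\dim\mathcal M(G_p^-).$$

**Step 2: Removing the edge.** We look for a second solution of (6) with $b'_1=0$. Put $r_i=2^{2-i}\eta^2$, and consider the box
$$|d'_i-d_i|\le r_i\ \ (i\le m),\qquad|a'_i-a_i|\le3r_i,\quad|b'_i-b_i|\le r_i\ \ (i<m).$$
With $a'_m=b'_0=0$, define a map on this box by
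$$d'_i\mapsto\sqrt{\Theta_{ii}-a_i'^2-b_{i-1}'^2},\qquad a'_i\mapsto\frac{\Theta_{i,i+1}-d'_ib'_i}{d'_{i+1}},\qquad b'_i\mapsto\frac{\Theta_{i-1,i+1}}{a'_{i-1}}\ \ (i\ge2),\qquad b'_1\mapsto0.$$
For small $\eta$ the map is smooth. At the center of the box, every component except the last returns its original value.

Each component depends on at most three variables, whose indices differ from its own by at most one. By (4), $\Theta_{i,i+1}=O(\eta)$ and $\Theta_{i-1,i+1}=O(\eta^3)$, while $a'_{i-1}\ge\eta/2$. So all partial derivatives are $O(\eta)$ on the box, uniformly in $p$, with one exception. The derivative of the new $a'_i$ with respect to $b'_i$ has absolute value $d'_i/d'_{i+1}\le2+O(\eta)$.

By the mean value theorem, the image of a point of the box deviates from the center by at most:

- $O(\eta)r_i$ in $d'_i$, and in $b'_i$ for $i\ge2$;
- $(2+O(\eta))r_i$ in $a'_i$;
- $b_1\le2\eta^2=r_1$ in $b'_1$.

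For a small absolute constant $\eta$, the box is therefore mapped into itself. By Brouwer's theorem there is a fixed point. It solves (6) and has $b'_1=0$.

Let $Q'$ have these entries, with $e$ and $d_p$ unchanged. It is a parameter of $G_p^-$. The matrices $Q'Q'^\top$ and $\Theta$ differ only at $(p,m)$, $(p,m-1)$ and the symmetric positions. The differences are $e(d'_m-d_m)$ and $e(a'_{m-1}-a_{m-1})$, and both are $O(2^{-p})$.

**Step 3: Conclusion.** For small $\eta$ we have $a'_i\ge\eta/2$, and $b'_i=b_ia_{i-1}/a'_{i-1}\ge\eta^2/2$ for $i\ge2$. Both $Q$ and $Q'$ are within $O(\eta)$, in operator norm, of a diagonal matrix with entries in $[1,2]$. So their singular values lie in $[1/2,3]$. Since $B_{ij}=-Q_{ij}/Q_{jj}$, this gives the bounds on the weights and eigenvalues. It also gives $\|\Sigma-\Sigma'\|_F=O(2^{-p})$ for $\Sigma'=(Q'Q'^\top)^{-1}$. An arbitrarily small perturbation of the free entries of $Q'$ makes $\Sigma'$ g-faithful to $G_p^-$ and preserves these estimates.

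For centered Gaussians whose covariance eigenvalues lie in a fixed compact subinterval of $(0,\infty)$, the KL divergence is $O(\|\Sigma-\Sigma'\|_F^2)$. Here this is $O(4^{-p})$. By Step 1, no DG is quasi equivalent to both $G_p$ and $G_p^-$. An estimator that is correct with probability $2/3$ in both cases therefore forces the two laws of the sample to have total variation distance at least $1/3$. Pinsker's inequality gives $n\cdot O(4^{-p})\ge2/9$, so $n=\Omega(4^p)$. ∎
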